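# Information trade-offs for simulating a lossy optical channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bright pure-loss bosonic channel can deliver a few qubits together with many bits, and it has been pictured as being made of such parts. We ask what it takes to actually build it from them. For every transmissivity $0<\eta<1$ and every photon budget, we find in closed form all rates of forward classical communication, forward quantum communication, ebits, and shared randomness that suffice to simulate many parallel uses of the channel. The simulation must work on every input that obeys a cap on the total photon number. Outside our region the worst-case fidelity decays exponentially. The optimal simulator compresses a partial measurement of the light that would have been lost. Up to a constant factor, each classical bit halves the number of photons that must be sent coherently, until a floor is reached. At high loss, the gain over time-sharing between the two extreme strategies is unbounded. With free shared randomness, the region is the mirror image of the trade-off capacity region of a quantum-limited amplifier.

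---

A noisy channel can be measured in noiseless resources in two ways: by what it delivers, or by what it costs to simulate. The quantum reverse Shannon theorem shows that the two agree for finite-dimensional channels when entanglement is free [1–3]. With limited entanglement much less is known. Even for a memoryless source, the trade-off between qubits and ebits is a regularized optimization over the ways of dividing the environment between sender and receiver [2]. Without any ebits it is the regularized entanglement of purification [4], which is rarely computable.

For the pure-loss bosonic channel, the basic model of an optical link, the delivered resources have been studied in detail. Wilde, Hayden, and Guha [5, 6] evaluated the triple trade-off of Ref. [7] on displaced two-mode squeezed states. They showed that their region is optimal for $\eta\ge 1/2$ under an entropy conjecture, which has since been proved [8]. To explain the large gains over time-sharing, they likened the channel to a bundle of a few good quantum channels and many classical ones. They offered this as a loose analogy for very bright inputs. It raises a sharp question: from which bundles can the channel be built?

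Earlier work points to two extreme strategies. The sender can apply the loss herself and transmit the compressed output coherently. Alternatively, she can use as much classical communication as she likes, so that only the entanglement cost remains [9]. Wilde computed this cost for unconstrained inputs [10], and Gao and Adesso found the optimal fidelity at each block length [11]. Neither work counts the classical bits. Between the extremes, the obvious strategy is time-sharing.

In this letter we determine the whole trade-off among bits, qubits, ebits, and shared random bits, under a cap on the total photon number. The answer is a one-parameter family of polyhedra, with no regularization and with an exponential strong converse. To our knowledge, no such simulation region was previously known for a bosonic channel. The proofs are in the appendices and assume no conjecture.

*Trading quantum and classical resources in a simulation*—The pure-loss channel $\mathcal L_\eta$ mixes its input with vacuum on a beamsplitter of transmissivity $\eta$. Logarithms are base two. We write $\tau_N$ for the thermal state with mean photon number $N$, and $g(N)=(N+1)\log(N+1)-N\log N$ for its entropy. Its purification $\psi_N$ is a two-mode squeezed vacuum.

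A *simulator* with rates $(C,Q,E,K)\ge0$ and block length $n$ works as follows. Alice and Bob share a maximally entangled state of Schmidt rank at most $2^{nE}$, and a uniform random variable with at most $2^{nK}$ values. Alice processes $n$ input modes. She sends a classical message with at most $2^{nC}$ values and a quantum system of dimension at most $2^{nQ}$. Bob then outputs $n$ modes.

The simulator's *fidelity* is the infimum of $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ between its output and that of $\mathcal L_\eta^{\otimes n}$. The infimum is over all inputs with at most $nN_S$ photons in total. These may be entangled across the modes and with a reference $R$, which is included in the comparison.

Let $N_E=(1-\eta)N_S$ and $\lambda_0=1/(N_E+1)$. For $\lambda\in[\lambda_0,1]$, set

$$m=\eta\lambda N_S,\qquad r=\lambda(N_S+1)-1,\qquad y=r-m=\lambda(N_E+1)-1. \tag{1}$$

The *simulation region* consists of the nonnegative quadruples that satisfy, for some such $\lambda$,

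$$\begin{aligned}
C+2Q&\ge g(N_S)+g(m)-g(y),\\
Q+E&\ge g(m),\\
C+Q+E&\ge g(N_S)+g(m)-g(r),\\
C+Q+E+K&\ge g(N_E)+g(m)-g(y).
\end{aligned}\tag{2}$$

**Theorem.** *Let $0<\eta<1$ and $N_S>0$. If $(C,Q,E,K)$ lies in the simulation region, then for every $\delta>0$ there are simulators with rates $(C+\delta,Q+\delta,E+\delta,K+\delta)$ whose fidelity tends to one. If it lies outside, there is $\varepsilon>0$ such that, for all large $n$, every simulator with these rates has fidelity at most $2^{-\varepsilon n}$.*

Both directions rest on a second description of the channel output, also used in Ref. [12]. For $c>0$, let $V_c:Z\to RB$ be two-mode squeezing of a mode $Z$ against vacuum with gain $1+c$:

$$V_c|k\rangle=\sum_{j\ge0}\binom{k+j}{j}^{1/2}t^{j/2}(1-t)^{(k+1)/2}\,|k+j\rangle_R|j\rangle_B,\qquad t=\frac c{1+c}.$$

Expanding in the number basis gives

$$(\mathrm{id}\otimes\mathcal L_{m/r})(\psi_r)=V_c\,\tau_{r-m}V_c^\dagger\qquad\text{when}\qquad\frac c{1+c}=\frac m{r+1}. \tag{3}$$

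For the values in (1), the ratio $m/(r+1)$ does not depend on $\lambda$. It equals $c_1$, and the corresponding $c$ is $c_0$, where

$$c_1=\frac{\eta N_S}{N_S+1},\qquad c_0=\frac{\eta N_S}{N_E+1}. \tag{4}$$

Hence the true output $\rho=(\mathrm{id}\otimes\mathcal L_\eta)(\psi_{N_S})$ equals $V_{c_0}\tau_{N_E}V_{c_0}^\dagger$, while the dimmer state in (3) is $\sigma=V_{c_0}\tau_yV_{c_0}^\dagger$.

Now $\tau_{N_E}$ is a Gaussian mixture of displaced copies of $\tau_y$, and $V_{c_0}$ turns a displacement of $Z$ into local displacements of $R$ and $B$. Therefore

$$\rho=\mathbb E_\alpha\,(D^R_\alpha\otimes D^B_\alpha)\,\sigma\,(D^R_\alpha\otimes D^B_\alpha)^\dagger. \tag{5}$$

Physically, $\alpha$ is the result of heterodyning part of the lost light. Alice conveys $\alpha$ by measurement compression [13, 14] and conveys $\sigma$ by state splitting [15]. Bob then displaces. This protocol has rates

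$$\begin{aligned}
C_0&=g(N_S)-g(r), &\quad C_0+K_0&=g(N_E)-g(y),\\
Q_0&=\tfrac12[g(r)+g(m)-g(y)], &\quad E_0&=\tfrac12[g(m)+g(y)-g(r)],
\end{aligned}\tag{6}$$

which meet all four bounds in (2) with equality. Teleportation, superdense coding, and entanglement distribution fill out the region, provided that the teleportation outcomes are reused as shared randomness. Appendix A gives the details and extends the protocol to arbitrary inputs.

Optimality comes from the fact that the map from $Z$ to $B$ is the entanglement-breaking phase conjugator

$$\Phi_c(\xi)=\operatorname{Tr}_RV_c\xi V_c^\dagger=\int\frac{d^2\alpha}\pi\,\langle\alpha|\xi|\alpha\rangle\,|\sqrt c\,\bar\alpha\rangle\langle\sqrt c\,\bar\alpha|. \tag{7}$$

Bob's output is thus separable from whatever he discards, which removes the optimization that obstructs the general problem. Moreover, De Palma [16, Corollary 5] proved that for every $n$ and every $n$-mode state $\xi$ of finite entropy,

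$$H(\xi)=ng(s)\quad\Longrightarrow\quad H(\Phi_c^{\otimes n}(\xi))\ge ng(c(s+1)). \tag{8}$$

Appendix B turns (8) into a bound on dimensions of subspaces, and Appendix C deduces the strong converse.

Two special cases show the size of the gain. First let $E=0$, with free shared randomness. Since $g(r)\le g(m)+g(y)$, the region reduces to

$$Q\ge g(m),\qquad C+Q\ge g(N_S)+g(m)-g(r). \tag{9}$$

For $\eta=10^{-3}$ and $N_S=10^3$, the extreme strategies $\lambda=1$ and $\lambda=\lambda_0$ give $(C,Q)\approx(0,2)$ and $(11.40,0.011)$. With $5.68$ bits per mode, time-sharing needs $1.01$ qubits. The choice $\lambda=0.02$ needs only $0.14$.

This advantage is unbounded. Every point obtained by time-sharing between the extremes has $C/g(N_S)+Q/g(\eta N_S)\ge1$. But if $\eta N_S=1$ and $\lambda=1/\log N_S$, then $Q=g(\lambda)$ and $C=O(\log\log N_S)$, so this sum tends to zero as $N_S\to\infty$.

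Next let $Q=0$. The region becomes $E\ge g(m)$ and $C\ge g(N_S)+g(m)-g(y)$, so shared randomness is of no help. At $\eta=3/4$ and $N_S=200$, the least classical rate is $10.67$ bits, and it requires $8.68$ ebits. Reducing the entanglement to $5.09$ ebits costs $0.23$ further bits, against $1.08$ with time-sharing.

*A rule of thumb for trade-off simulation*—The function $g(x)-\log(x+1)=x\log(1+1/x)$ increases from $0$ to $\log e$. By (1), we have $(r+1)/(N_S+1)=(y+1)/(N_E+1)=\lambda$. It follows that

$$\log(1/\lambda)\le C_0\le C_0+K_0\le\log(e/\lambda). \tag{10}$$

In particular, shared randomness never saves more than $\log e\approx1.44$ bits per mode.

Let $Q_{\min}(C)$ be the least qubit rate when $E=0$, for any fixed $K$. Then

$$g\big(\eta N_S\max\{\lambda_0,2^{-C}\}\big)\le Q_{\min}(C)\le g\big(\eta N_S\min\{1,\max\{\lambda_0,e2^{-C}\}\}\big).$$

The upper bound follows from (10). The lower bound is immediate from (9) if $\lambda\ge2^{-C}$. Otherwise it follows from (9) and (10), because $\log(1/\lambda)+g(\eta\lambda N_S)$ decreases with $\lambda$.

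Thus *each classical bit halves the number of photons that must travel coherently*, up to a factor of $e$ overall. After about $\log(N_E+1)$ bits the qubit rate reaches its floor $g(c_0)$, and further bits are wasted. As $N_S\to\infty$ this floor tends to $g(\eta/(1-\eta))$, the entanglement cost found in Ref. [10].

*Trading loss for gain*—The map from $Z$ to $R$ is a quantum-limited amplifier of gain $1+c_0$. With a mean input photon number $N_E$, its trade-off capacity region [6, 16, 17] is the union over $y\in[0,N_E]$ of

$$\begin{aligned}
C'+2Q'&\le g(y)+g(N_S)-g(m),\\
Q'+E'&\le g(r)-g(m),\\
C'+Q'+E'&\le g(N_S)-g(m).
\end{aligned}$$

Here positive rates denote generated resources, and $r$ and $m$ depend on $y$ through (1). The substitution

$$(C',Q',E')=(C,\ g(N_S)-C-Q,\ -E)$$

turns these bounds into the first three of (2). So with free shared randomness, the rates $(C,Q,E)$ simulate the lossy channel exactly when this amplifier, assisted by $E$ ebits, can deliver $C$ bits and a net $g(N_S)-C-Q$ qubits.

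*Discussion*—The picture of Ref. [5] can now be made literal. A bounded number of qubits per mode suffices at every brightness, and the rest of the channel can be classical.

The bundle must, however, be larger than the capacity region suggests. The classical capacity of the channel is $g(\eta N_S)$. The bound on $C+Q$ in (9) equals this at $\lambda=1$ and increases strictly as $\lambda$ decreases. Hence a bundle with $C+Q=g(\eta N_S)$ and no ebits works only if it is entirely quantum. At the floor $Q=g(c_0)$ the total is $g(N_S)$, which for bright inputs exceeds the classical capacity by about $\log(1/\eta)$.

This also limits the dephasing version of the analogy. Given shared randomness, a qubit dephasing channel with flip probability $p\le1/2$ can be realized as a bit with probability $2p$ and a noiseless qubit otherwise. So a bank of $g(\eta N_S)$ such channels per mode cannot simulate the lossy channel if their average $p$ is a positive constant, however small.

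*Conclusion*—We have determined the cost of simulating the pure-loss channel in four resources, for parallel uses, forward communication, and a cap on the total photon number. The proof also gives the same region for the thermal source $\tau_{N_S}^{\otimes n}$ with its purification. A thermal-noise channel is a pure-loss channel followed by an amplifier, so our protocol gives achievable rates for it too. Its exact region remains open, as does that of the amplifier.

---

Below, a quantity is *negligible* if it is at most $2^{-\varepsilon n}$ for some $\varepsilon>0$ and all large $n$. The $\delta$-typical subspace of $\tau_x^{\otimes n}$ is spanned by the eigenvectors with eigenvalues between $2^{-n(g(x)+\delta)}$ and $2^{-n(g(x)-\delta)}$. Its complement has negligible weight, by the Chernoff bound. The states of $n$ modes with at most $nx$ photons span at most $2^{ng(x)}$ dimensions. System labels now refer to blocks of $n$ modes.

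*Appendix A: Achievability*—Steps 1–4 construct a simulator with negligible error on the input $\psi_{N_S}^{\otimes n}$. Step 5 treats arbitrary inputs.

**1. Covering.** Suppose that $\xi$ and $\bar\xi=\mathbb E\,U_\alpha\xi U_\alpha^\dagger$ have thermal spectra, where the $U_\alpha$ are unitary. Draw $M\ge2^{n(H(\bar\xi)-H(\xi)+\delta)}$ independent strings $\alpha^n$. We claim that the average of the states $U_{\alpha^n}\xi^{\otimes n}U_{\alpha^n}^\dagger$ has negligible expected trace distance from $\bar\xi^{\otimes n}$.

Restrict $\xi^{\otimes n}$ to its $(\delta/3)$-typical subspace. Then compress each term by the $(\delta/3)$-typical projector $\Pi$ of $\bar\xi^{\otimes n}$. By gentle measurement, the expected change is negligible. The resulting independent operators $Y_i$ obey $\operatorname{Tr}Y_i^2\le2^{-n(H(\xi)-\delta/3)}$. The Cauchy–Schwarz inequality then proves the claim:

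$$\mathbb E\Big\|\frac1M\sum_iY_i-\mathbb EY_1\Big\|_1\le\Big(\frac{\operatorname{rank}\Pi\cdot\mathbb E\operatorname{Tr}Y_1^2}M\Big)^{1/2}\le2^{-n\delta/6}.$$

**2. State splitting.** Given $\psi_r^{\otimes n}$, Alice applies a beamsplitter of transmissivity $m/r$, with outputs $B$ and $J$. The marginals on $R$, $B$, $J$ are thermal, with $r$, $m$, $y$ photons per mode. Project all three onto their $\delta$-typical subspaces and normalize. This gives a finite-dimensional pure state $\phi$ at negligible distance.

Embed $B$ in $B_1B_2$, with dimensions $d_1=\lceil2^{n(Q_0+3\delta)}\rceil$ and $d_2=\lceil2^{nE_0}\rceil$. The decoupling theorem [15] gives a unitary $U$ on $B_1B_2$ such that

$$\big\|\operatorname{Tr}_{B_1}U\phi^{RB}U^\dagger-\phi^R\otimes I/d_2\big\|_1^2\le\frac{d_R\,d_2}{d_1}\operatorname{Tr}\big[(\phi^{RB})^2\big],$$

where $d_R$ is the dimension of the typical subspace of $R$. The purity of $\phi^{RB}$ equals that of $\phi^J$, and $Q_0-E_0=g(r)-g(y)$. So the right side is $O(2^{-n\delta})$.

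Let Bob's half of the shared entanglement serve as $B_2$. By Uhlmann's theorem, Alice can convert $\phi$ and her half into a state negligibly far from $U\phi$. She sends $B_1$, and Bob applies $U^\dagger$. The state on $RB$ is then negligibly far from $\sigma^{\otimes n}$.

**3. The basic protocol.** Draw displacement strings $\alpha^n(l,u)$ independently from the distribution in (5). The message $l$ has rate $C_0+\delta$, and the shared random variable $u$ has rate $K_0+\delta$. Here $K_0\ge0$, by data processing for the Holevo information of the ensemble (5).

By Step 1, some codebook has the following two properties, up to negligible error:

- On average over $u$, the mixture over $l$ of the displaced states $\tau_r^{\otimes n}$ on $R$ equals $\tau_{N_S}^{\otimes n}$.
- The mixture over $(l,u)$ of the displaced states $\sigma^{\otimes n}$ equals $\rho^{\otimes n}$.

By the first property and Uhlmann's theorem, Alice can use $u$ to convert $\psi_{N_S}^{\otimes n}$ into the uniform superposition over $l$ of $|l\rangle\otimes D^R_{\alpha^n(l,u)}|\psi_r\rangle^{\otimes n}$. She measures $l$ and sends it. The parties run Step 2, which commutes with the displacement of $R$. Bob then applies $D^B_{\alpha^n(l,u)}$. By the second property, the output is negligibly far from $\rho^{\otimes n}$.

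**4. The rest of the region.** Let $(C,Q,E,K)$ satisfy (2). We suppress terms of order $\delta$.

If $Q\le Q_0$, teleport the missing $Q_0-Q$ qubits. By the first two inequalities, at least $C_0$ bits and $E_0$ ebits remain. Each teleported qubit also leaves two shared uniform bits, which are independent of everything else after Bob's correction.

If $Q>Q_0$, use $q=\max\{0,(C_0-C)/2\}$ spare qubits for superdense coding, and distribute entanglement with the others. The first inequality gives $q\le Q-Q_0$. There are now $C+2q\ge C_0$ bits and $E+Q-Q_0-2q$ ebits. The latter number is at least $E_0$, by the second inequality if $q=0$ and by the third otherwise.

In both cases, convert the surplus bits and ebits into shared randomness. The total supply is $(C+Q+E+K)-(C_0+Q_0+E_0)$, which is at least $K_0$ by the fourth inequality.

To use the teleportation outcomes, divide the modes into a fixed large number $b$ of blocks, padding with thermal modes if needed. Each block uses the outcomes of the previous one. Alice sends fresh random bits for the first block, at an extra rate $O(1/b)$. Since the outcomes are exactly uniform and independent, the blocks are simulated independently, and the error stays negligible.

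**5. Arbitrary inputs.** By Uhlmann's theorem, $\mathcal L_\eta^{\otimes n}$ and the simulator have Stinespring isometries $W$ and $W'$ such that $\operatorname{Tr}\tau_{N_S}^{\otimes n}\Delta$ is negligible, where $\Delta=I-\operatorname{Re}W^\dagger W'$. We have $0\le\Delta\le2$. On any input with marginal $\xi$, the fidelity is at least $1-\operatorname{Tr}\xi\Delta$.

Average $U^\dagger\Delta U$ over all passive linear-optical unitaries $U$. These act irreducibly and inequivalently on the photon-number sectors, so the average is a scalar on each sector. Let $\mathcal H$ be the sum of the sectors with $|k-nN_S|\le n^{2/3}$ photons. Each of them has weight $2^{-o(n)}$ in $\tau_{N_S}^{\otimes n}$, so the average is negligible on $\mathcal H$.

Since $\log\dim\mathcal H=O(n)$, the operator Chernoff bound [18] gives a list of $n^2$ passive unitaries whose average is $o(1)$ on $\mathcal H$. Alice applies one at random and names it with $O(\log n)$ bits, and Bob undoes it. The channel is covariant under passive unitaries, and the fidelity is concave. So the new simulator has fidelity $1-o(1)$, uniformly over inputs with weight $1-o(1)$ in $\mathcal H$.

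It remains to move every allowed input into $\mathcal H$. Fix a small $\nu>0$, and write $\mathcal L_\eta=\mathcal L_{\eta'}\circ\mathcal L_{1-\nu}$ with $\eta'=\eta/(1-\nu)<1$. Alice implements $\mathcal L_{1-\nu}$ herself and counts the $j$ photons removed. She then displaces a uniformly random mode $i$ by the real amplitude $a$, where

$$a^2=\max\{0,\ nN_S-(1-\nu)j/\nu\}.$$

Let $k\le nN_S$ be the initial photon number, and let $\hat N=k-j$ be the remaining one. Then $|\hat N+a^2-nN_S|\le|k-j/\nu|$. The mean square of the right side is $O(n)$, because $j$ is binomial given $k$. The displacement changes $\hat N$ into $\hat N+a^2+a(\hat a_i+\hat a_i^\dagger)$, and the last term has mean square at most $nN_S(4N_S+2)$. By Chebyshev's inequality, the displaced state has weight $1-O(n^{-1/3})$ in $\mathcal H$.

Alice sends $(i,j)$ using $O(\log n)$ bits. The parties simulate $\mathcal L_{\eta'}^{\otimes n}$ as above, and Bob displaces mode $i$ by $-\sqrt{\eta'}a$. The right sides of (2) are continuous in $\eta$ at fixed $y/N_E$. Taking $\nu$ small therefore proves the first half of the theorem. ∎

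*Appendix B: Sizes of images under phase conjugation*—The next lemma says that a small subspace of $B$ is appreciably reached only from a small subspace of $Z$. It is a bosonic version of the image-size bounds obtained classically by blowing up [19]. The idea of approximating the projector onto a Stinespring range by a polynomial is due to Beigi and Tomamichel [20]. Wilde [21] used the number of dark photons in a related converse. The polynomial below is of the kind used in Ref. [22].

**Lemma.** *Fix $c,L,\delta>0$. Let $V=V_c^{\otimes n}$, and let $T$ project onto the states of $Z$ with at most $Ln$ photons. There is $\varepsilon>0$ such that the following holds for all large $n$. For every projector $P$ on $B$ whose range has at most $Ln$ photons, there are projectors $S\le T$ on $Z$ and $P'$ on $B$ such that:*

1. *$\|PV(T-S)\|\le2^{-\varepsilon n}$ and $\|(I-P')VS\|\le2^{-\varepsilon n}$;*
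2. *the range of $P'$ has at most $(L+1)n$ photons, and $\operatorname{rank}P'\le2^{\delta n}\operatorname{rank}P$;*
3. *if $\operatorname{rank}S=2^{ng(s)}$ with $s\ge0$, then $ng(c(s+1))\le\log\operatorname{rank}P+2\delta n$.*

*Proof.* Let $\tilde P\ge P$ project onto the span of the photon-number components of vectors in the range of $P$. Its rank is at most $(Ln+1)\operatorname{rank}P$. Since

$$(\hat N_R-\hat N_B)V=V\hat N_Z, \tag{11}$$

the operator $A=V^\dagger\tilde PV$ commutes with $T$. Let $S$ be the spectral projector of $AT$ for eigenvalues at least $2^{-2\varepsilon n}$, with $\varepsilon$ chosen below. The first bound in item 1 follows.

Any unit vector $v$ in the range of $S$ equals $Aw$ for some $w$ in that range with $\|w\|\le2^{2\varepsilon n}$. Thus $Vv=VV^\dagger\chi$, where $\chi=\tilde PVw$. By (11), $\chi$ has at most $3Ln$ photons in $RB$.

The projector $VV^\dagger$ is onto the kernel of

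$$\hat M=\sum_{i=1}^n\hat e_i^\dagger\hat e_i,\qquad\hat e_i=\sqrt{1+c}\,\hat b_i-\sqrt c\,\hat r_i^\dagger,$$

where $\hat r_i$ and $\hat b_i$ are the annihilation operators of $R$ and $B$. The operator $\hat M$ has nonnegative integer spectrum and changes the total photon number by at most two. On states with at most $k$ photons it has norm $O(k+n)$, because Cauchy–Schwarz bounds $\sum_i\hat r_i\hat b_i$ there by $\sqrt{k(k+n)}$. Hence there is $\kappa\ge1$, depending only on $c$ and $L$, such that

$$\|\hat M^k\chi\|\le(\kappa n)^k\|\chi\|\qquad\text{for all }k\le n. \tag{12}$$

Let $0<\gamma\le1/4$, and put $\Lambda=8\kappa n$, $h=\lfloor\gamma^3n\rfloor$, and $\ell=\lfloor\gamma n\rfloor$. With $\mathcal T_\ell$ the Chebyshev polynomial, define

$$q(z)=\prod_{i=1}^h\Big(1-\frac zi\Big)\cdot\frac{\mathcal T_\ell\big(\frac{\Lambda+h-2z}{\Lambda-h}\big)}{\mathcal T_\ell\big(\frac{\Lambda+h}{\Lambda-h}\big)}.$$

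Then $q(0)=1$, and $q$ vanishes at $1,\dots,h$. For an integer $z>h$, the product has modulus $\binom{z-1}h\le(ez/h)^h$. The numerator has modulus at most $1$ if $z\le\Lambda$, and at most $(8z/\Lambda)^\ell$ otherwise. The denominator is at least $\frac12e^{2\ell\sqrt{h/\Lambda}}$. So for every integer $z\ge1$,

$$|q(z)|\le\theta\big[1+(8z/\Lambda)^{h+\ell}\big],\qquad\theta=2(e\Lambda/h)^he^{-2\ell\sqrt{h/\Lambda}}.$$

Together with (12), this gives $\|(q(\hat M)-VV^\dagger)\chi\|\le2\theta\|\chi\|$. Furthermore,

$$\frac1n\ln\theta\ \longrightarrow\ \gamma^3\ln\frac{8e\kappa}{\gamma^3}-\frac{2\gamma^{5/2}}{\sqrt{8\kappa}}.$$

Choose $\gamma$ so small that this limit is negative and $2g(2\gamma)<\delta$. Then choose $\varepsilon$ so that $2\theta\le2^{-3\varepsilon n}$ for large $n$.

Apply to the range of $\tilde P$ all normally ordered monomials in the $\hat b_i,\hat b_i^\dagger$ of degree at most $4\gamma n$. Let $P'$ project onto the span of the results. There are at most $2^{2ng(2\gamma)}$ such monomials, which proves item 2. Since $P'q(\hat M)\chi=q(\hat M)\chi$, we get $\|(I-P')Vv\|\le2\theta\|\chi\|\le2^{-\varepsilon n}$. This completes item 1.

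Finally, let $\xi=S/\operatorname{rank}S$. The state $\Phi_c^{\otimes n}(\xi)$ has mean photon number at most $c(L+1)n$, and weight $\mu\le2^{-2\varepsilon n}$ outside $P'$. Pinching by $P'$ cannot decrease its entropy. It also preserves the mean photon number, because $P'$ commutes with $\hat N_B$. Thermal states maximize entropy at given mean photon number, so

$$H(\Phi_c^{\otimes n}(\xi))\le1+\log\operatorname{rank}P'+\mu\,n\,g\big(c(L+1)/\mu\big).$$

The last term tends to zero. Item 3 now follows from (8) and item 2. ∎

*Appendix C: The strong converse*—Suppose that simulators with rates $(C,Q,E,K)$ have fidelity $2^{-o(n)}$ along a subsequence of block lengths. We show that the rates satisfy (2).

Fix $0<N<N_S$ and $\delta>0$. Until the last step, define $N_E$, $c_0$, and $c_1$ with $N$ in place of $N_S$, and write $V=V_{c_0}^{\otimes n}$. The input $\psi_N^{\otimes n}$ is negligibly far from an allowed input. The fidelity on it is therefore also $2^{-o(n)}$.

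**1. Purification.** Let $x=(l,u)$ list the classical message and the shared random variable. Let $p$ be the probability of each value of $u$, so that $\sum_xp\le2^{nC}$. Dilate the operations of Alice and Bob, with discarded systems $G_A$ and $G_B$. The output is then described by unnormalized vectors $\phi_x$ on $RG_ABG_B$, with $\sum_x\|\phi_x\|^2=1$.

Each $\phi_x$ has Schmidt rank at most $2^{n(Q+E)}$ between $RG_A$ and $BG_B$. Moreover, there are states $\beta_x$ on $B$ such that

$$\phi_x^R\le p\,\tau_N^{\otimes n},\qquad\phi_x^{RB}\le p\,2^{2nQ}\,\tau_N^{\otimes n}\otimes\beta_x. \tag{13}$$

To see this, fix $u$ and sum over $l$. The resulting marginal on $R$ and Bob's share of the entanglement is $p$ times the product of $\tau_N^{\otimes n}$ with a maximally mixed state. It dominates each term of the sum. Including the quantum message, of dimension $d\le2^{nQ}$, costs a factor $d^2$, since $\xi^{XY}\le d^2\,\xi^X\otimes I/d$ whenever $\dim Y=d$. Applying Bob's decoder gives (13).

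By (3) and Uhlmann's theorem, the fidelity equals

$$\Big|\sum_x\langle\phi_x|V|\omega_x\rangle\Big| \tag{14}$$

for some vectors $\omega_x$ on $ZG_AG_B$ with $\sum_x\omega_x^Z=\tau_{N_E}^{\otimes n}$.

**2. Truncation.** Let $T_R$ and $T_Z$ be the $\delta$-typical projectors of $\tau_N^{\otimes n}$ and $\tau_{N_E}^{\otimes n}$. Let $T_B$ project onto at most $nm_1$ photons, where $g(m_1)=g(\eta N)+\delta$. The complements of all three have negligible weight in the ideal state.

Replace $\phi_x$ by $T_RT_B\phi_x$ and $\omega_x$ by $T_Z\omega_x$. This changes (14) negligibly and preserves the bound on the Schmidt rank. Now $\omega_x^Z\le2^{-n(g(N_E)-\delta)}I$. Also, (13) holds with $\tau_N^{\otimes n}$ replaced by $2^{-n(g(N)-\delta)}I$ and $\beta_x$ by $T_B\beta_xT_B$. Fix $L$ so that the ranges of $T_Z$ and $T_B$ have at most $Ln$ photons.

**3. Removing Bob's discarded system.** Put $\chi_x=T_BV\omega_x$. By (7), its marginal on $BG_B$ is separable, so it obeys the reduction criterion [23]:

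$$\chi_x^{BG_B}\le\chi_x^B\otimes I.$$

Let $P_x\le T_B$ project onto the $d'=\lceil2^{n(Q+E+\delta)}\rceil$ leading eigenvectors of $\chi_x^B$. Take $P_x=T_B$ if $T_B$ has smaller rank. The marginal of $(I-P_x)\chi_x$ on $BG_B$ then has operator norm at most $\|\chi_x\|^2/d'$. Since $\phi_x$ occupies at most $2^{n(Q+E)}$ dimensions of $BG_B$,

$$|\langle\phi_x|(I-P_x)|\chi_x\rangle|\le2^{-n\delta/2}\|\phi_x\|\,\|\omega_x\|.$$

Summing over $x$ with Cauchy–Schwarz shows that $P_x$ can be inserted in (14) at negligible cost.

**4. Flattening.** Order the eigenvectors of $P_x\beta_xP_x$ in the range of $P_x$ by decreasing eigenvalue. Let $P_{xj}$ project onto those numbered $2^j,\dots,2^{j+1}-1$. Then

$$\operatorname{rank}P_{xj}\le2^j,\qquad P_{xj}\beta_xP_{xj}\le2^{-j}I.$$

Only $O(n)$ values of $j$ occur. So for one of them, the sum $\sum_x\langle\phi_x|P_{xj}V|\omega_x\rangle$ has modulus $2^{-o(n)}$. Define $m$ by $g(m)=j/n+3\delta$. The bounds on the rank of $P_x$ give, for large $n$,

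$$g(m)\le\min\{Q+E,\ g(\eta N)\}+5\delta. \tag{15}$$

**5. Small subspaces of $Z$ and $R$.** Apply the lemma with $c=c_0$ to $P_{xj}$, obtaining $S_x$ and $P'_x$. By item 1, the sum

$$\Omega=\sum_x\langle\phi_x|P_{xj}VS_x|\omega_x\rangle$$

still has modulus $2^{-o(n)}$. In particular some $S_x$ is nonzero, so item 3 gives $m\ge c_0$. Set $y=m/c_0-1$ and $r=m/c_1-1$. Item 3 also gives $\operatorname{rank}S_x\le2^{ng(y)}$ for every $x$.

Apply the lemma again, to $P'_x$, with $c=c_1$, with $2L+1$ in place of $L$, and with $R$ as the input system. Call the isometry $V_1$, the cutoff $T_1$, and the resulting projector $\Pi_x\le T_1$. Since $\log\operatorname{rank}P'_x\le j+\delta n$, item 3 gives $\operatorname{rank}\Pi_x\le2^{ng(r)}$.

We claim that $\|(I-\Pi_x)VS_x\|$ is negligible, uniformly in $x$. Let $z=Vv$ for a unit vector $v$ in the range of $S_x$. By item 1, $\|(I-P'_x)z\|$ is negligible. So is $\|(I-T_1)z\|$, because by (11) the vector $(I-T_1)z$ has more than $(L+1)n$ photons in $B$, and is thus annihilated by $P'_x$.

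The amplifier from $Z$ to $R$ rescales the Husimi function by $\sqrt{1+c_0}$, and $c_1(1+c_0)=c_0$. Equation (7) therefore shows that $\Phi_{c_1}^{\otimes n}(z^R)=z^B$. Letting $P'_x$ act on the conjugate output of $V_1$ in the middle expression, we obtain

$$\|P'_xz\|=\|P'_xV_1z\|\le\|\Pi_xz\|+\|P'_xV_1(T_1-\Pi_x)\|+\|(I-T_1)z\|.$$

The left side is negligibly close to one, and the last two terms are negligible. This proves the claim.

**6. Three estimates.** We apply Cauchy–Schwarz to $\Omega$ in three ways. First,

$$|\Omega|^2\le\sum_x\|S_x\omega_x\|^2\le2^{n[C+K+g(y)-g(N_E)+\delta]}.$$

Second, by the bound on $\phi_x^{RB}$ and Step 4,

$$|\Omega|^2\le\sum_x\|S_xV^\dagger P_{xj}\phi_x\|^2\le2^{n[C+2Q+g(y)-g(m)-g(N)+4\delta]}.$$

Third, the claim lets us insert $\Pi_x$, which commutes with $P_{xj}$. So, up to a negligible term,

$$|\Omega|^2\le\sum_x\|\Pi_x\phi_x\|^2\le2^{n[C+g(r)-g(N)+\delta]}.$$

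Since $|\Omega|=2^{-o(n)}$, each of the three expressions in brackets is at least $-o(1)$. By (15), the values of $m$ are bounded. Pass to convergent subsequences as $n\to\infty$, then $\delta\to0$, then $N\to N_S$. We obtain $m\in[c_0,\eta N_S]$ such that

$$\begin{aligned}
Q+E&\ge g(m), &\quad C+2Q&\ge g(N_S)+g(m)-g(y),\\
C&\ge g(N_S)-g(r), &\quad C+K&\ge g(N_E)-g(y).
\end{aligned}$$

With $\lambda=m/(\eta N_S)\in[\lambda_0,1]$, the values of $r$ and $y$ are those in (1). Adding $Q+E\ge g(m)$ to the last two inequalities yields (2). ∎
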